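\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\wiser}{\texttt{WISER}}

\title{A short proof of consistent watermark segmentation\\ through a single martingale inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Watermarks make it possible to ask which parts of a text were written by a large language model. The \wiser\ algorithm of Bonnerjee, Roy and Karmakar answers this question, and their main theorem states that it recovers the number of watermarked segments and locates each with a stochastically bounded error. We give a short, self-contained proof of this theorem. One maximal inequality, derived from Markov's inequality and the orthogonality of martingale differences, controls the threshold, the watermarked blocks, the estimated signal strength and the end-points. Apart from a first-moment count of false positives, the rest is deterministic. The proof needs no moment generating functions, no compactness and no case analysis of candidate intervals. It also gives a finite-sample bound that uses only $p\ge2$ moments and allows the number of segments to grow.
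\end{abstract}

\section{Introduction}

A watermarked language model couples each token with a pseudo-random key. A verifier who knows the keys can turn the text into a sequence of \textit{pivot statistics}, which have a known law at human-written tokens and a larger mean at watermarked ones \citep{li2025}. Finding the watermarked passages is then a change-point problem \citep{li2024}. \citet{brk} treated the passages as \textit{epidemic} changes and proposed \wiser, which screens blocks of tokens and then refines the end-points with an estimator adapted from \citet{kley}. Their main result, Theorem~4.1, is the consistency of \wiser\ for multiple segments. Later work has studied spatial patches \citep{bkm}, token-level discovery \citep{blanchet} and localization under a query budget \citep{wang}. These papers concern other procedures, and we know of no second proof of the theorem.

The original proof rests on a theorem for one segment. That theorem distinguishes five positions of a candidate interval, bounds exponential submartingales by the Cauchy--Schwarz and Doob inequalities, and differentiates a supremum of cumulant generating functions by Danskin's theorem. The passage to several segments adds a Chernoff bound for the watermarked blocks, the Fuk--Nagaev inequality and a subsequence argument for the threshold, and a second use of Danskin's theorem for the estimated signal strength. In this paper we replace all of these by one elementary estimate. Our contributions are as follows.

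Firstly, in \S\ref{se:model}, we regard the centered scores of the \textit{whole} text as one martingale difference sequence. Lemma~\ref{lem:window} bounds their sums over all subintervals of a window. It makes no distinction between watermarked and unwatermarked tokens, or between forward and backward sums.

Secondly, in \S\ref{se:single}, we apply the lemma to dyadic windows around the two ends of a segment. On the resulting event, localization is a one-line inequality that holds for all admissible values of the bias parameter at once. The same event shows that the data-driven bias is admissible.

Finally, in \S\ref{se:multiple}, we obtain the consistency theorem together with a finite-sample version. The original localization bound involves the moment generating function of the null scores, although the theorem assumes only a $p$-th moment for them. Our proof works under the stated hypothesis. All proofs are in Appendix~\ref{se:proof}.

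The ingredients are classical. Up to constants, Lemma~\ref{lem:window} follows from an inequality of \citet{fuk}; see \citet[(6) and (27)]{fan}. We prove it directly by the stopping-time iteration associated with \citet{hj}. Passing from a maximal inequality to one of the type of \citet{hr} by dyadic blocks is standard \citep{fk}, as is the use of the latter for change-points \citep{bai}. From \citet{brk} we keep the order of the steps, the basic inequality comparing a candidate with the true segment, and the count of false positives (their Proposition~5). We reprove what we keep, and no result of these papers is assumed.

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$. Intervals are sets of consecutive integers in $[n]$, with $[s,t]=\{s,\dots,t\}$ and $(s,t]=\{s+1,\dots,t\}$; the latter is empty if $s=t$. The cardinality of $J$ is $|J|$, and $\Delta$ is the symmetric difference. For a sequence $(\xi_t)$ we put $\xi(J)=\sum_{t\in J}\xi_t$.

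\section{Watermark segmentation: martingale perspective}\label{se:model}

A text $\omega_1\dots\omega_n$ over a finite dictionary contains $K\ge1$ disjoint, non-random watermarked intervals $I_j=[I_{j,L},I_{j,R}]$, called \textit{patches} and numbered from left to right. Let $I_0$ be their union. Let $\zeta_t$ be the key at step $t$, let $\F_t$ be the history of tokens and keys up to that step, and let $\mathcal S$ be the decoder. The next token distribution $P_t$ is $\F_{t-1}$-measurable and lies in a class $\mathcal P$.

\begin{assumption}\label{ass:keys}
The keys are identically distributed, and $\zeta_t$ is independent of $\F_{t-1}$. If $t\in I_0$, then $\omega_t=\mathcal S(P_t,\zeta_t)$. Otherwise $\omega_t$ and $\zeta_t$ are independent given $\F_{t-1}$.
\end{assumption}

This is the model of \citet[\S2]{brk}, with the conditioning on past keys that their proofs use made explicit; compare \citet[Assumption~4.1]{blanchet}.

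\subsection{Scores and their conditional means}

The score of token $t$ is $X_t=h(Y(\omega_t,\zeta_t))$. Here $h$ is a real function and $Y$ is a pivot statistic, meaning that the law of $Y(w,\zeta)$ is the same for every fixed token $w$. We write $\IP_0,\IE_0$ for a text without watermark, and $\mu_0=\IE_0X$. We write $\IE_{1,P}$ for expectation over $\zeta$ when the token is $\mathcal S(P,\zeta)$.

\begin{assumption}[Elevated alternatives and moments]\label{ass:mean}
There are $0<d\le\bar d<\infty$, $p\ge2$ and $\sigma>0$ such that $\IE_0|X-\mu_0|^p\le\sigma^p$ and, for all $P\in\mathcal P$,
\[
d\le \IE_{1,P}X-\mu_0\le\bar d,\qquad \IE_{1,P}|X-\IE_{1,P}X|^p\le\sigma^p .
\]
\end{assumption}

For $t\notin I_0$, the key $\zeta_t$ is independent of $(\F_{t-1},\omega_t)$, so $X_t$ has the null law given $\F_{t-1}$. In particular, the unwatermarked scores are i.i.d. Put $\mu_t=\IE[X_t\mid\F_{t-1}]$ and $\xi_t=X_t-\mu_t$. Then
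\begin{equation}\label{eq:means}
\mu_t=\mu_0\quad(t\notin I_0),\qquad d\le\mu_t-\mu_0\le\bar d\quad(t\in I_0),
\end{equation}
and for every $t\in[n]$,
\begin{equation}\label{eq:mds}
\IE[\xi_t\mid\F_{t-1}]=0,\qquad \IE[|\xi_t|^p\mid\F_{t-1}]\le\sigma^p,\qquad\text{hence}\quad\IE[\xi_t^2\mid\F_{t-1}]\le\sigma^2 .
\end{equation}
Nothing else about the model will be used.

\subsection{A maximal inequality for one window}

For $\delta>0$, define
\[
A(\delta)=a^p+a^{2p-2},\qquad\text{where } a=32p\sigma/\delta .
\]

\begin{lemma}\label{lem:window}
Grant \eqref{eq:mds}. For every interval $W$ and every real $m>0$ with $|W|\le m$,
\[
\IP\big(|\xi(J)|\ge\delta m/8\text{ for some interval }J\subseteq W\big)\le A(\delta)\,m^{1-p}.
\]
\end{lemma}

The exponent $1-p$ serves two purposes. The bound is summable over dyadic values of $m$, which controls the end-points. Its sum over $n/b$ blocks of length $b$ has order $n/b^p$, which controls the screening as soon as $b/n^{1/p}\to\infty$.

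\section{Localizing a single patch}\label{se:single}

For a bias $\lambda$, define the \textit{gain} of an interval $J$ by
\[
G_\lambda(J)=\sum_{t\in J}(X_t-\mu_0-\lambda).
\]
If $0<\lambda<d$, the summands have positive conditional mean inside the patches and negative conditional mean outside. A candidate can therefore beat a patch only through the noise on their symmetric difference.

Fix a patch $I=(s_0,t_0]$. Call $(s,t]$ \textit{anchored} at $I$ if $s\le z\le t$ for some $z\in\{s_0,t_0\}$. Given real numbers $\delta,M>0$, let
\[
E(I)=\Big\{\,|\xi(J)|<\frac\delta2\,(|J|+M)\ \text{ for every $J$ anchored at $I$}\,\Big\}.
\]

\begin{theorem}\label{thm:single}
Grant Assumptions \ref{ass:keys} and \ref{ass:mean}.
\begin{enumerate}[label=(\alph*),noitemsep]
\item $\IP(E(I))\ge1-A(\delta)M^{1-p}$.
\item On $E(I)$, the following holds for every $\lambda\in[\delta,d-\delta]$ and every interval $J$ that meets $I$ and no other patch: if $G_\lambda(J)\ge G_\lambda(I)$, then $|J\Delta I|<2M$.
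\end{enumerate}
\end{theorem}

\begin{remark}
Part (b) is deterministic, so both $\lambda$ and $J$ may depend on the data. Candidates that miss $I$ will be excluded by the screening in \wiser. For the search over all intervals, which the main theorem does not need, see Appendix~\ref{se:add}.
\end{remark}

\section{\wiser: consistency for multiple patches}\label{se:multiple}

Let $I^\star$ be the smallest of the lengths $|I_j|$ and the distances $I_{j+1,L}-I_{j,R}$.

\begin{assumption}[Minimum separation]\label{ass:sep}
There are $C_0,\upsilon>0$ with $I^\star\ge C_0n^\upsilon\log n$.
\end{assumption}

We recall the algorithm from \citet[\S4 and Appendix A]{brk}. Its parameters are a block length $b$, a level $\alpha\in(0,1)$, a factor $\rho>0$, and
\begin{equation}\label{eq:tuning}
r=\lceil c_1\sqrt{\log n}\rceil,\qquad \ell=C\log n,
\end{equation}
where $c_1,C>0$ are tuning constants.

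\begin{itemize}[leftmargin=*]
\item \textbf{Blocking.} Let $B_k=((k-1)b,\,kb\wedge n]$ and $S_k=\sum_{t\in B_k}X_t$ for $k\le\lceil n/b\rceil$. Block $k$ is \textit{selected} if $S_k>\mathcal Q$, where the threshold satisfies $\IP_0(\max_kS_k>\mathcal Q)=\alpha$.

\item \textbf{Discarding.} Split the selected blocks into maximal runs of consecutive blocks, and retain the runs with more than $r$ blocks. Let $\hat K$ be their number, and let the $j$-th consist of the blocks $u_j,\dots,v_j$.

\item \textbf{Enlargement.} Put $D_j=[\min L_j,\max R_j]$, where
\[
L_j=\big[\lfloor(u_j-\ell)b\rfloor\vee1,\ \lfloor(u_j+\ell)b\rfloor\big],\qquad
R_j=\big(\lfloor(v_j-\ell)b\rfloor,\ \lfloor(v_j+\ell)b\rfloor\wedge n\big].
\]

\item \textbf{Signal strength.} Put $\tilde d=\big(\sum_j|D_j|\big)^{-1}\sum_j\sum_{t\in D_j}(X_t-\mu_0)$.

\item \textbf{Local search.} The \textit{candidates} for patch $j$ are the intervals $J=[s,t]$ with $s\in L_j$, $t\in R_j$ and $s\le t$. The estimate $\hat I_j$ minimizes $\sum_{k\in D_j\setminus J}(X_k-\mu_0-\rho\tilde d)$ over them, with ties broken lexicographically. Equivalently, it maximizes $G_{\rho\tilde d}(J)$.
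\end{itemize}

The original statement leaves two points implicit. It does not specify $C$, but its proof needs the enlargement to keep the patches apart. We take any $C$ with
\begin{equation}\label{eq:C}
C\,\limsup_{n\to\infty}\,b/n^\upsilon<C_0,
\end{equation}
which is no restriction when $b=o(n^\upsilon)$. The original proof also treats all blocks as having length $b$, in which case adding a constant to $h$ does not change the output. To allow a shorter last block, we normalize $h$ so that $\mu_0\ge0$. Remark~\ref{rem:conv} shows that neither convention can simply be dropped.

\begin{theorem}[{\citealp[Theorem 4.1]{brk}}]\label{thm:main}
Grant Assumptions \ref{ass:keys}, \ref{ass:mean} and \ref{ass:sep}, and suppose that $K\le\bar K$ and $d\ge c$ for constants $\bar K$ and $c>0$. Let $b=O(n^\upsilon)$ and $b/n^{1/p}\to\infty$. Then there is $\rho>0$, and for every $\varepsilon>0$ there is $M_\varepsilon$, independent of $n$, $K\le\bar K$ and $d\ge c$, such that \wiser\ satisfies
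\[
\liminf_{n\to\infty}\IP\Big(\hat K=K,\ \max_{j\in[K]}|\hat I_j\Delta I_j|<M_\varepsilon d^{-1}\Big)\ge1-\varepsilon .
\]
\end{theorem}

\begin{remark}[Comparison of hypotheses]
\citet{brk} assume the lower bound $d$, a finite $p$-th null moment, $\sup_P\IE_{1,P}X<\infty$, and $\sup_P\IE_{1,P}\exp(\eta|X-\IE_{1,P}X|)<\infty$ for some $\eta>0$. These imply Assumption~\ref{ass:mean}, because $|y|^p\le(p/\eta)^pe^{\eta|y|}$. We do not need their compactness of $\mathcal P$ or their positivity of the variances. Their absolute continuity of the null law serves only to ensure that $\mathcal Q$ exists.
\end{remark}

We deduce Theorem~\ref{thm:main} from the following finite-sample bound, in which $r$ and $\ell$ need not have the form \eqref{eq:tuning}.

\begin{theorem}\label{thm:finite}
Grant Assumptions \ref{ass:keys} and \ref{ass:mean}. Let $r\ge2$ be an integer, and suppose that
\[
\ell>r,\qquad(r+\ell+1)b\le I^\star,\qquad0<\rho<d/\bar d,\qquad
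0<\delta\le\min\Big\{\frac{\rho d}6,\ \frac{d-\rho\bar d}2\Big\}.
\]
Then, for $0<M\le I^\star$,
\begin{equation}\label{eq:finite}
\IP\Big(\hat K=K,\ \max_{j\in[K]}|\hat I_j\Delta I_j|<2M\Big)\ \ge\ 1-\frac{KA(\delta)}{M^{p-1}}-\frac{2A(\delta)\,n}{\alpha\,b^p}-\frac1r\log\frac1{1-\alpha}.
\end{equation}
\end{theorem}

\begin{remark}[Many patches]
Fix $d$ and $\rho\in(0,d/\bar d)$, and drop the bound on $K$ in Theorem~\ref{thm:main}. Since $K/(I^\star)^{p-1}\le n/(I^\star)^p\to0$, we may take $M$ to be any fixed multiple of $K^{1/(p-1)}$ in \eqref{eq:finite}. Thus $\IP(\hat K=K)\to1$, and the largest error is $O_\IP(K^{1/(p-1)})$.
\end{remark}

\begin{remark}[The two conventions]\label{rem:conv}
Take bounded scores, $b=\lfloor\sqrt n\rfloor$ and $C=4$. Let two patches and the gap between them each have $\lceil\sqrt n\log n\rceil$ tokens. The screening does not involve $C$, so \eqref{eq:coarse} below still holds with probability tending to one. On that event, for large $n$, every interval within a bounded error of $I_1$ or $I_2$ is a candidate in both searches. The searches maximize the same gain, so if both were accurate they would return the same interval, which is absurd. Hence the conclusion fails for every $\rho$, and $C$ cannot be arbitrary when $b\asymp n^\upsilon$.

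Next, suppose all scores are at most $-1$ and the last block has one token. Then $\mathcal Q$ is bounded below, while $S_k\le-b$ for all other blocks, so $\hat K=0$ for large $n$. The normalization $\mu_0\ge0$ removes this rounding effect.
\end{remark}

\section{Conclusion}

The consistency of \wiser\ follows from one maximal inequality, applied to the screening blocks and to dyadic windows at the true end-points, and from a count of false positives. The dependence created by the language model enters only through \eqref{eq:means} and \eqref{eq:mds}. The proof therefore applies to any epidemic change-point model with these two properties and an i.i.d.\ background of known law.

\appendix
\section{Proofs of the theoretical results}\label{se:proof}

Sections \ref{se:p1}--\ref{se:p4} contain the whole proof of Theorem~\ref{thm:main}. We abbreviate $A=A(\delta)$.

\subsection{Proof of Lemma \ref{lem:window}}\label{se:p1}

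A large sum requires either one large term or many successive moves of moderate size. Write $W=(s,t]$ and $x=\sigma m/a=\delta m/(32p)$. Let $\tau_0=s$, and let $\tau_{i+1}$ be the first $k\in(\tau_i,t]$ with $|\xi((\tau_i,k])|\ge x$, or $\infty$ if there is none. The event $\{\tau_i<k\le\tau_{i+1}\}$ lies in $\F_{k-1}$. By Markov's inequality, orthogonality and \eqref{eq:mds},
\[
x^2\,\IP(\tau_{i+1}<\infty)\le\IE\Big[\Big(\sum_{k\in W}\xi_k\mathbf 1\{\tau_i<k\le\tau_{i+1}\}\Big)^2\Big]\le m\sigma^2\,\IP(\tau_i<\infty).
\]
Here $m\sigma^2/x^2=a^2/m$. Iterating $N=\lfloor p\rfloor\ge p-1$ times gives
\[
\IP(\tau_N<\infty)\le\min\{1,a^2/m\}^N\le a^{2p-2}m^{1-p}.
\]
Also $\IP(|\xi_k|>x\text{ for some }k\in W)\le m(\sigma/x)^p=a^pm^{1-p}$. Outside these two events, the times $\tau_i$ cut each partial sum $\xi((s,k])$, $k\le t$, into at most $N$ pieces, each of modulus less than $2x$. For $J\subseteq W$, the sum $\xi(J)$ is a difference of two partial sums, so $|\xi(J)|<4px=\delta m/8$. \qed

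\subsection{Proof of Theorem \ref{thm:single}}

(a) For $z\in\{s_0,t_0\}$ and $i\ge1$, the window $W_{z,i}=(z-\lfloor2^iM\rfloor,\,z+\lfloor2^iM\rfloor]\cap[n]$ has at most $m_i=2^{i+1}M$ points. Given $J=(s,t]$ with $s\le z\le t$, choose $i\ge1$ with $2^{i-1}M\le|J|+M<2^iM$. Then $J\subseteq W_{z,i}$ and $\delta(|J|+M)/2\ge\delta m_i/8$. By Lemma~\ref{lem:window} and $p\ge2$,
\[
\IP(E(I)^c)\le2\sum_{i\ge1}A\,(2^{i+1}M)^{1-p}\le AM^{1-p}.
\]

(b) Since $J=(s,t]$ meets $I$, the set $J\Delta I$ is the disjoint union of the anchored intervals $J_1=(s\wedge s_0,\,s\vee s_0]$ and $J_2=(t\wedge t_0,\,t\vee t_0]$. Each lies in $I\setminus J$ or in $J\setminus I$. By \eqref{eq:means}, $\mu_k-\mu_0-\lambda$ is at least $\delta$ on $I\setminus J$ and at most $-\delta$ on $J\setminus I$. Hence, on $E(I)$,
\[
0\ge G_\lambda(I)-G_\lambda(J)\ge\delta|J\Delta I|-|\xi(J_1)|-|\xi(J_2)|>\frac\delta2\big(|J\Delta I|-2M\big),
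\]
which is the claim. \qed

\subsection{Proof of Theorem \ref{thm:finite}}

Note that $\rho<1$, so $\delta\le d/6$. Call a block \textit{null} if it meets no patch. The \textit{core} of a patch is the set of blocks of length $b$ contained in it.

\medskip
\noindent\textbf{Step 1: The good event.}
Put $\beta=2An/b^p$. We may assume $\beta<\alpha$, as otherwise \eqref{eq:finite} is trivial. There are at most $2n/b$ blocks, so Lemma~\ref{lem:window} with $m=b$ shows that
\begin{equation}\label{eq:blocks}
\max_k|\xi(B_k)|<\delta b
\end{equation}
fails with probability at most $\beta$, both under $\IP$ and under $\IP_0$. Under $\IP_0$ we have $S_k\le b\mu_0+\xi(B_k)$. Thus $\IP_0(\max_kS_k>b(\mu_0+\delta))\le\beta<\alpha$, which forces $\mathcal Q<b(\mu_0+\delta)$. Under $\IP$, the event \eqref{eq:blocks} therefore gives $S_k>b(\mu_0+d-\delta)>\mathcal Q$ for every core block.

Let $q_k=\IP_0(S_k>\mathcal Q)$. By independence $\prod_k(1-q_k)=1-\alpha$, so $\sum_kq_k\le-\log(1-\alpha)$. A null block $k$ is selected with probability $q_k$ under $\IP$ as well. By Markov's inequality, $r$ or more null blocks are selected with probability at most $-r^{-1}\log(1-\alpha)$.

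Together with Theorem~\ref{thm:single}(a) and $\beta\le\beta/\alpha$, this shows that, with probability at least the right side of \eqref{eq:finite},
\begin{enumerate}[label=(\roman*),noitemsep]
\item every core block is selected;
\item fewer than $r$ null blocks are selected;
\item $E(I_j)$ holds for every $j\in[K]$.
\end{enumerate}
Fix such an outcome. The rest of the proof is deterministic.

\medskip
\noindent\textbf{Step 2: The screening isolates the patches.}
Every patch, and every gap between consecutive patches, has at least $I^\star-1\ge(r+\ell)b>(r+2)b$ tokens, and so contains more than $r$ blocks of length $b$. By (i), each core lies in a retained run. By (ii), each gap contains an unselected block, so these runs are distinct. A block that meets a patch belongs to its core or is adjacent to it. Any other run thus consists of null blocks, and is discarded by (ii). Hence $\hat K=K$.

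Let the core of $I_j$ consist of the blocks $u,\dots,v$, so that $0\le ub-I_{j,L}<2b$ and $0\le I_{j,R}-vb<b$. On each side, the $j$-th run extends the core by at most $r$ blocks: at most one that meets $I_j$, and at most $r-1$ null ones. As $r\ge2$,
\begin{equation}\label{eq:coarse}
|u_jb-I_{j,L}|\le rb,\qquad|v_jb-I_{j,R}|\le rb .
\end{equation}
Since $\ell>r$, this gives $I_{j,L}\in L_j$ and $I_{j,R}\in R_j$, so $I_j$ is a candidate and $I_j\subseteq D_j$. It also shows that every point of $L_j$ is at distance less than $(r+\ell)b+1\le I^\star$ from $I_{j,L}$, and likewise for $R_j$ and $I_{j,R}$. By the definition of $I^\star$, every candidate for patch $j$ meets $I_j$, the interval $D_j$ meets no other patch, and $|D_j|\le3|I_j|$.

\medskip
\noindent\textbf{Step 3: The local search.}
The interval $D_j$ is anchored at $I_j$, and $|D_j|\ge I^\star\ge M$. So (iii) gives $|\xi(D_j)|<\delta|D_j|$. At least a third of $D_j$ is watermarked, so by \eqref{eq:means} the average of $X_t-\mu_0$ over $D_j$ lies in $[d/3-\delta,\ \bar d+\delta]$. The same holds for $\tilde d$, which is a weighted mean of these averages. Therefore
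\[
\delta\le\rho d/6\le\rho\tilde d\le\rho\bar d+\delta\le d-\delta .
\]
By Step 2, $\hat I_j$ meets $I_j$ and no other patch, and $G_{\rho\tilde d}(\hat I_j)\ge G_{\rho\tilde d}(I_j)$. Theorem~\ref{thm:single}(b) with $\lambda=\rho\tilde d$ gives $|\hat I_j\Delta I_j|<2M$. (Admitting empty candidates with $s>t$ would change nothing, since $G_{\rho\tilde d}(I_j)\ge\delta|I_j|-|\xi(I_j)|>0$.) \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{se:p4}

Let $\Lambda$ be any constant with $\bar d\le\Lambda d$, for example $\Lambda=\bar d/c$. Take
\[
\rho=\frac1{2\Lambda},\qquad\delta=\frac d{12\Lambda},\qquad M=\frac{M_\varepsilon}{2d}.
\]
Then $\delta=\rho d/6\le d/4\le(d-\rho\bar d)/2$. By \eqref{eq:tuning}, \eqref{eq:C} and Assumption~\ref{ass:sep}, the remaining hypotheses of Theorem~\ref{thm:finite} hold for all large $n$. The last two terms of \eqref{eq:finite} tend to zero, because $n/b^p\to0$ and $r\to\infty$. With $\kappa=384p\Lambda\sigma$ we have $a=\kappa/d\le\kappa/c$, and so
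\[
\frac{KA}{M^{p-1}}=K\,(a+a^{p-1})\Big(\frac aM\Big)^{p-1}
\le\bar K\Big(\frac\kappa c+\Big(\frac\kappa c\Big)^{p-1}\Big)\Big(\frac{2\kappa}{M_\varepsilon}\Big)^{p-1}.
\]
Choose $M_\varepsilon$ so that the right side equals $\varepsilon$. This choice depends only on $\varepsilon,\bar K,c,\Lambda,p$ and $\sigma$. \qed

\subsection{An additional proposition}\label{se:add}

The following result is not used above. It treats the unrestricted single-patch estimator of \citet[\S3]{brk}, whose bias $\lambda=\rho\tilde d$ is non-random.

\begin{proposition}
Grant Assumptions \ref{ass:keys} and \ref{ass:mean}, let $I$ be the only patch, and let $0<\lambda\le d/2$. If $\hat I$ maximizes $G_\lambda$ over all intervals, then for every $M>0$,
\[
\IP(|\hat I\Delta I|\ge2M)\le A(\lambda)\big(M^{1-p}+2n|I|^{-p}\big).
\]
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:single} with $\delta=\lambda$, it suffices to bound the probability that $\hat I$ misses $I$. Put $m_i=2^i|I|$ for $i\ge1$. An interval $J$ with $m_i/4\le|J|+|I|/2<m_i/2$ lies in one of the $\lceil2n/m_i\rceil$ nonempty windows $(km_i/2,(k+2)m_i/2]\cap[n]$, $k\ge0$. By Lemma~\ref{lem:window}, all intervals satisfy $|\xi(J)|<\lambda(|J|+|I|/2)/2$, except with probability at most
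\[
A(\lambda)\sum_{i\ge1}(2n/m_i+1)\,m_i^{1-p}\le2A(\lambda)\,n|I|^{-p}.
\]
When they do, each $J$ disjoint from $I$ has $G_\lambda(I)-G_\lambda(J)\ge\lambda(|I|+|J|)-|\xi(I)|-|\xi(J)|>0$.
\end{proof}

As in \S\ref{se:p4}, this gives $|\hat I\Delta I|=O_\IP(1/\lambda)$ when $\lambda$ is bounded away from zero and $|I|/n^{1/p}\to\infty$. Theorem~3.1 of \citet{brk} states that rate without these conditions, but some condition on $|I|$ is needed. Indeed, let the scores lie in $[0,1]$ with a uniform null law, and fix $|I|$ and $\lambda<1/2$. Long runs of null scores near $1$ make $\max_JG_\lambda(J)\to\infty$ in probability. Since $G_\lambda(J)\le|J|$, it follows that $|\hat I\Delta I|\to\infty$ in probability.

\end{document}
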